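# SoftmaxGRPO under Weak Rewards: Learning the Reference Distribution without an Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

On open-ended tasks, group-based reinforcement learning often scores each rollout by its similarity to one sampled reference. With such graded rewards, the finite-group SoftmaxGRPO update is not a gradient. We show that it nevertheless learns the distribution of the references, and that requiring an objective makes this exponentially more expensive. Suppose the references fall into $K$ hidden modes, rewards lie on a scale with $L$ steps, and each reference scores its own mode above the others. SoftmaxGRPO gets the mode proportions right to accuracy $\varepsilon$, at every equilibrium, with $\Theta(K/\varepsilon)$ rollouts per group for every $L$. For large $K$, any advantage rule with a scalar objective needs $K^{(1-O(\varepsilon))L/2}$ rollouts, and the exponent $L/2$ is attained. For ten modes, a 0–100 score and 5% error, SoftmaxGRPO needs at most 250 rollouts, and every rule with an objective needs more than three million. We also bound the error of SoftmaxGRPO in Wasserstein distance.

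## 1 Introduction

Group-based post-training samples $M$ rollouts, converts their rewards into advantages, and takes a policy-gradient step [1]. For binary rewards, every such rule ascends a transform of the pass probability [2]. MaxRL chooses a transform close to the logarithm, and so approximates maximum likelihood [3]. Hernandez et al. [4] introduced SoftmaxGRPO and showed that its low-temperature limit on binary rewards is MaxRL.

Their largest gain over GRPO, however, comes on poetry, where the reward is word overlap with a reference poem. For rewards of this kind they identify an objective only as $M\to\infty$, and they show that at finite $M$ there is generally none. This leaves two questions. What does the finite-group method learn from such a reward? Would a version repaired to have an objective do as well?

An open-ended prompt has many valid references, and a group is scored against only one. Maximum likelihood would reproduce the distribution of these references. Maximizing expected similarity instead concentrates on the single output that is best on average. We therefore judge an advantage rule by how close its equilibria are to the reference distribution.

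Our contributions are:

- **Distribution learning at finite group size.** Every equilibrium of SoftmaxGRPO matches the references in mode proportions and in Wasserstein distance, with error bounds of the right order. The method sees neither the modes nor the distance (Theorem 1 and its corollaries).
- **The cost of an objective.** Every advantage rule with a scalar objective needs a group size exponential in the number of reward levels to give the same guarantee. We determine the exponent (Theorem 4).
- **A guarantee for the sampled algorithm.** With tabular logits and a KL penalty, the stochastic iterates converge to a policy covered by these bounds (Proposition 5).

| Advantage rule | Group size needed for error $\varepsilon$ |
|---|---|
| GRPO | No group size suffices |
| Best rule with an objective | $K^{(1\pm O(\varepsilon))L/2}$ as $K\to\infty$ |
| SoftmaxGRPO | $\Theta(K/\varepsilon)$ for every $L$ |

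**Table 1: Cost of learning $K$ mode proportions from rewards with $L+1$ levels.**

## 2 Related Work

**Objectives of group-based updates.** Davis and Recht [2] identify the objective for binary rewards. Beyond that case, Patel et al. [5] show that GRPO and MaxRL fail the curl condition, and Hernandez et al. [4] show the same for SoftmaxGRPO. Rules that keep an objective include threshold-wise decompositions [5], max@$k$ and order-statistic estimators [6, 7], and the leave-one-out log-mean-exp advantage [8]. Our lower bound covers all rules with an objective at once.

**Distribution matching.** For exact-match rewards, Fan [9] shows that GRPO, pass@$k$ and finite-group MaxRL are improper scores. Other methods match a distribution by comparing the rollouts' answers with one another [10, 11]. Here the learner sees only similarity scores, and is never told which rollouts share a mode. Reinforcing the sample nearest to a data point also underlies implicit maximum likelihood [12], and the best-of-$M$ loss is known to distort densities [13].

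**Stable lotteries.** If references are read as voters, the equilibria of SoftmaxGRPO are those of the multi-player alignment game of Cai and Zheng [14] with Plackett–Luce preferences. At zero temperature they are stable lotteries [15, 16]. Two ingredients of Theorem 1 belong to that literature: no rival output wins more than a $1/M$ share, and selection reproduces the lottery. We add the temperature dependence and turn the win-rate guarantee into a coupling with the reference distribution.

## 3 What SoftmaxGRPO Learns from Sampled References

### 3.1 Update rule

Fix a prompt. Let $P$ be the distribution of its references on a finite set $\mathcal Y$. Let $\pi$ be a policy on a finite set $\mathcal Z$ of rollouts, which may include reasoning traces. A step draws $Y\sim P$ and, independently, $z_1,\dots,z_M\sim\pi$, with $M\ge2$. It computes $R_i=R(Y,z_i)$ and moves along $\frac1M\sum_iA_i\nabla\log\pi(z_i)$.

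An **advantage rule** sets $A_i=A(R_i;(R_l)_{l\ne i})$, where $A$ is any function that is symmetric in the other rollouts' rewards. SoftmaxGRPO [4] is the rule

$$
A_i=Mw_i-1,\qquad w_i=\frac{e^{R_i/\tau}}{\sum_l e^{R_l/\tau}}.
$$

Write $\bar A_\pi(z)=\mathbb E[A_1\mid z_1=z]$. The expected update is $\sum_z\bar A_\pi(z)\nabla\pi(z)$. Define

$$
\operatorname{gap}(\pi)=\max_z\bar A_\pi(z)-\sum_z\pi(z)\bar A_\pi(z).
$$

An **equilibrium** is a policy with zero gap, so that no rollout has above-average expected advantage. If the rule has an objective, this is the first-order condition for maximizing it.

### 3.2 SoftmaxGRPO under weak rewards

For a reward margin $\gamma>0$, define the effective group size $m$ by

$$
\frac1m=\frac1M+e^{-\gamma/\tau}. \tag{1}
$$

Our basic estimate makes no assumption on the reward.

**Theorem 1.** *For SoftmaxGRPO and any policy $\pi$, there is a coupling of $Y\sim P$ and $Z\sim\pi$ such that, for every $\gamma>0$ and every nonempty $C\subseteq\mathcal Z$,*

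$$
\Pr\Big[R(Y,Z)\le\max_{z\in C}R(Y,z)-\gamma\Big]\le\frac{|C|}{m}+\operatorname{gap}(\pi). \tag{2}
$$

The coupling pairs each reference with a rollout drawn from the group according to the softmax weights. That rollout scores well against the reference because it was selected. At equilibrium it also has law $\pi$.

Now partition $\mathcal Y$ and $\mathcal Z$ into at most $K$ corresponding **modes**, each containing a rollout. Say that the reward has **margin** $\gamma$ if

$$
R(y,z)\ge R(y,z')+\gamma\quad\text{whenever $z$ is in the mode of $y$ and $z'$ is not.}
$$

Rewards may otherwise vary arbitrarily. In particular, the score that separates matches from mismatches may depend on the reference. Let $\operatorname{err}(\pi)$ be the total variation distance between the mode proportions of $\pi$ and those of $P$.

**Corollary 2.** *With $K$ modes and margin $\gamma$, SoftmaxGRPO satisfies*

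$$
\operatorname{err}(\pi)\le K/m+\operatorname{gap}(\pi).
$$

*For all $K,M,\tau,\gamma$, some such instance has an equilibrium with $\operatorname{err}(\pi)\ge (K-1)/(K-1+2m)$.*

Thus Eq. (1) determines the worst-case error up to a constant factor. At $\tau=\gamma/\log M$ we have $m=M/2$, and lowering the temperature further at most doubles $m$.

GRPO has no such guarantee. Take two outputs, an exact-match reward, $P=(\alpha,1-\alpha)$ with $\alpha>1/2$, and $\pi=(q,1-q)$. The binary weight of GRPO [2] satisfies $\omega(q)=\omega(1-q)>0$. The two expected advantages therefore differ by $(2\alpha-1)\omega(q)>0$, and the only equilibrium is $q=1$, for every $M$.

### 3.3 Limit behavior in Wasserstein distance

The references need not form separated modes. Let $d:\mathcal Y\times\mathcal Z\to[0,1]$ be any distance or cost, and let $W_d(P,\pi)$ be the least value of $\mathbb E\,d(Y,Z)$ over couplings. Let $N(r)$ be the least number of rollouts needed to place one within distance $r$ of every reference, with $N(r)=\infty$ if this is impossible.

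**Corollary 3.** *Suppose that, for some $\kappa\ge1$ and $\delta\ge0$,*

$$
d(y,z')>\kappa\,d(y,z)+\delta\quad\Longrightarrow\quad R(y,z)\ge R(y,z')+\gamma .
$$

*Then SoftmaxGRPO satisfies*

$$
W_d(P,\pi)\le\delta+\kappa\int_0^1\min\Big\{1,\frac{N(r)}m\Big\}\,dr+\operatorname{gap}(\pi). \tag{3}
$$

Any reward in $[0,1]$, including the F1–ROUGE mixture of [4], meets the hypothesis with $d=1-R$, $\kappa=1$ and $\delta=\gamma=\tau\log M$. If $N(r)\le(B/r)^s$ on $(0,1]$ for a dimension $s>1$, then every equilibrium has

$$
W_d(P,\pi)\le\tau\log M+\frac{sB}{s-1}\Big(\frac2M\Big)^{1/s}.
$$

Equilibria therefore approach $P$ when $M\to\infty$ and $\tau\log M\to0$. This extends the maximum-likelihood limit of [4] from binary rewards to similarity rewards. The rate depends on the dimension of the references and not on the number of possible outputs.

### 3.4 Rules with an objective: an exponential cost

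Let rewards take the values $r_j=1-j/L$ for $j=0,\dots,L$, so that level $0$ is the best. For a law $p$ on the levels, let $a_p(j)$ be the expected advantage of a rollout at level $j$ when the other $M-1$ levels are drawn from $p$. Write $a_p(v)=\sum_jv_ja_p(j)$ for a vector $v$.

As in [4, 5], the rule **has an objective** if the one-form $\sum_ja_p(j)\,dp_j$ is the differential of a function $\Phi$ on the simplex. Its expected update is then the gradient of $\mathbb E_Y\Phi(p_Y)$, where $p_y$ is the law of the level of $R(y,z)$ under $z\sim\pi$.

Call a rule **$\varepsilon$-faithful** if every equilibrium has $\operatorname{err}(\pi)\le\varepsilon$, on every instance with these reward values, at most $K$ modes and margin $1/L$. By Corollary 2, SoftmaxGRPO is $\varepsilon$-faithful when $M\ge2K/\varepsilon$ and $\tau\le1/(L\log M)$.

Let $M_{\rm obj}$ be the smallest group size of an $\varepsilon$-faithful rule that has an objective. The rule may depend on $K$, $L$ and $\varepsilon$. Its advantages may be arbitrarily large, and need not be centered or monotone.

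**Theorem 4.** *Let $K\ge4$, $L\ge1$, $0<\varepsilon<1/4$ and $\Gamma=\frac{1+4\varepsilon}{1-4\varepsilon}$. Then*

$$
\frac1{\sqrt{eL\log K}}\left[\frac47\Big(\frac{K-2}2\Big)^{1/\Gamma}\right]^{L/2}
\;\le\; M_{\rm obj}\;\le\;
\Big(\frac{2K}\varepsilon\Big)^{L/2}\log\frac8\varepsilon. \tag{4}
$$

As $K\to\infty$, the limit points of $\log M_{\rm obj}/\log K$ lie in $[L/(2\Gamma),\,L/2]$. This interval shrinks to $L/2$ as $\varepsilon\downarrow0$. For small $\varepsilon$ and large $K$, four reward levels already make every rule with an objective more expensive than SoftmaxGRPO.

For a numerical example, take $K=10$, $L=100$ and $\varepsilon=0.05$. Eq. (4) gives $M_{\rm obj}>3\times10^6$. SoftmaxGRPO is $\varepsilon$-faithful with $M=250$ and $\tau=1/(100\log1000)$.

When $\Phi$ is concave, as it is for expected reward, max@$k$ and threshold-wise MaxRL, equilibria are global maximizers. For these rules the lower bound applies even to perfect optimization.

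**Why an objective is expensive.** A **split** is a triple $(x,\mu,\nu)$ in which $x\in[0,1]$ and, for some $j$, $\mu$ is a law on levels $\{0,\dots,j-1\}$ and $\nu$ is a law on $\{j,\dots,L\}$. It describes a reference whose own mode has policy mass $x$. Define

$$
D(x,\mu,\nu)=x\,a_p(\mu-\nu),\qquad p=x\mu+(1-x)\nu. \tag{5}
$$

For binary rewards, $D=x\,\omega(x)$, where $\omega$ is the prompt weight of [2–4]. A constant $D$ is thus maximum-likelihood weighting.

The rule does not know where a reference's own mode ends, so faithfulness forces $D$ to be nearly constant across all splits with $1/K\lesssim x<1/2$. SoftmaxGRPO achieves this. As $\tau\downarrow0$, it has $D=1-(1-x)^{M-1}$ for every $\mu$ and $\nu$.

If an objective exists, these conditions can be integrated one split after another. They force $\Phi$ to behave like $\log p_0$ down to $p_0\approx K^{-L}$. But $\Phi$ is a polynomial of degree at most $M$, and such a polynomial cannot follow a logarithm much below $M^{-2}$. Appendix B gives the proof.

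## 4 Optimization

The sampled algorithm reaches a policy with small gap. Let $\pi_\theta$ be the tabular softmax policy on $\mathcal Z$, let $\pi_{\rm ref}$ have full support, and put $\Lambda=\max_z\log(1/\pi_{\rm ref}(z))$. Using a fresh reference and group at each step, run

$$
\theta_{t+1}=\theta_t+\eta_t\Big[\frac1M\sum_iA_i\nabla\log\pi_{\theta_t}(z_i)-\beta\,\nabla\mathrm{KL}(\pi_{\theta_t}\|\pi_{\rm ref})\Big]. \tag{6}
$$

**Proposition 5.** *Let $\beta>0$, and let the positive step sizes satisfy $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. With SoftmaxGRPO advantages, and from any initialization, $\pi_{\theta_t}$ converges almost surely to a policy $\pi^\beta$ with $\operatorname{gap}(\pi^\beta)\le\beta\Lambda$.*

In the setting of Corollary 2, the limit has error at most $K/m+\beta\Lambda$.

**Scope of claims.** All results concern unclipped, on-policy, sequence-level updates. Theorem 1 holds for any policy, but a restricted model may be unable to make the gap small, and convergence is proved only for tabular logits. The corollaries are informative when $m$ exceeds the number of modes, or the covering number at the scale of interest. Theorem 4 covers rules that see the rewards in a group. It does not cover methods that also compare the rollouts' contents. We report no experiments.

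## 5 Discussion and Conclusion

Trained against sampled references, finite-group SoftmaxGRPO estimates their distribution at a resolution set by $1/M+e^{-\gamma/\tau}$. It does so by applying maximum-likelihood weighting at every reward threshold simultaneously.

The same property forces any objective to have exponentially large degree. The non-conservativity found by Hernandez et al. is therefore necessary: on a fine reward scale, every faithful rule of moderate group size shares it. Repairing an advantage rule so that it has an objective gives up this guarantee. It remains open whether training with parameters shared across prompts also drives the gap to zero.

## Appendix A: Distribution Learning

**Proof of Theorem 1.** Put $X(y,z)=e^{R(y,z)/\tau}$ and

$$
u_\pi(z)=1+\bar A_\pi(z)=M\,\mathbb E\,\frac{X(Y,z)}{X(Y,z)+\sum_{i=2}^MX(Y,z_i)}.
$$

Given the reference and the group, choose an index $I$ with probabilities $w_i$. By exchangeability, $\Pr[z_I=z]=\pi(z)u_\pi(z)$. Hence $\sum_z\pi(z)u_\pi(z)=1$, and $u_\pi\le1+g$ with $g=\operatorname{gap}(\pi)$.

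Fix $z\in\mathcal Z$. Put $\lambda=Me^{-\gamma/\tau}$ and $v=X(Y,z)/\sum_{i=1}^MX(Y,z_i)$. A rollout whose reward is at most $R(Y,z)-\gamma$ has weight at most $e^{-\gamma/\tau}v$. The total weight of such rollouts is therefore at most

$$
\min\{1,\lambda v\}\le(1+\lambda)\frac v{1+v}.
$$

This inequality holds because the right side is an average of $1$ and $\lambda v$, with weights $v/(1+v)$ and $1/(1+v)$. Dropping one rollout from the denominator gives $\mathbb E[v/(1+v)]\le u_\pi(z)/M$. Thus

$$
\Pr[R(Y,z_I)\le R(Y,z)-\gamma]\le(1+g)/m. \tag{7}
$$

Divide the joint law of $(Y,z_I)$ by $1+g$. Its marginals are then pointwise at most $P$ and $\pi$, and each deficit has total mass $g/(1+g)$. Adding any coupling of the two deficits gives a coupling of $P$ and $\pi$. By Eq. (7) and a union bound over $C$, the event in Eq. (2) has probability at most $|C|/m+g/(1+g)$ under it. ∎

**Proof of Corollary 2.** Let $C$ contain one rollout from each mode. If $Y$ and $Z$ lie in different modes, the event in Eq. (2) occurs. This proves the upper bound.

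For the lower bound, take $\mathcal Y=\mathcal Z=\{1,\dots,K\}$ and $R(y,z)=\gamma\mathbf 1\{y=z\}$. With $c=e^{\gamma/\tau}$, let

$$
P\propto(1,\vartheta,\dots,\vartheta),\qquad
\vartheta=\frac{c+M-1}{1+(M-1)c}\ge\frac{c+M-1}{Mc}\ge\frac1{2m}.
$$

Let $\pi$ be the point mass at output $1$. Then $\bar A_\pi(1)=0$, and for $z\ne1$,

$$
\bar A_\pi(z)=(M-1)(c-1)\left[\frac{P(z)}{c+M-1}-\frac{P(1)}{1+(M-1)c}\right]=0.
$$

So $\pi$ is an equilibrium. Its error is $(K-1)\vartheta/(1+(K-1)\vartheta)\ge(K-1)/(K-1+2m)$. ∎

**Proof of Corollary 3.** Use the coupling of Theorem 1, and let $C$ be a cover of radius $r$ and size $N(r)$. If $d(Y,Z)>\kappa r+\delta$, the event in Eq. (2) occurs. Hence

$$
\Pr[d(Y,Z)>\kappa r+\delta]\le\min\{1,N(r)/m\}+\operatorname{gap}(\pi).
$$

The coupling is the same for every $r$. Substituting into $\mathbb E\,d=\int_0^1\Pr[d>t]\,dt$ gives Eq. (3). ∎

The resulting rate $m^{-1/s}$ is attained. In the example above, take $K=\lceil m\rceil+1$ and $d(y,z)=K^{-1/s}\mathbf 1\{y\ne z\}$. Then $\kappa=1$, $\delta=0$, $N(r)\le r^{-s}$ and $W_d(P,\pi)\ge K^{-1/s}/3$.

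## Appendix B: The Cost of an Objective

Throughout, $h=1/(2K-4)\le1/4$.

### B.1 Faithfulness forces maximum-likelihood weighting

**Lemma 6.** *For any $\varepsilon$-faithful rule there is $D_0>0$ such that $D_0\le D(x,\mu,\nu)\le\Gamma D_0$ for every split with $h\le x<1/2$.*

*Proof.* By continuity it suffices to treat laws $\mu,\nu$ with rational probabilities.

**Instances.** Take at most $K$ pairs $(\mu_i,\nu_i)$, each belonging to a split, with common denominator $n_0$. Choose maps $\varphi_i,\psi_i$ from the cyclic group $\mathbb Z_{n_0}$ to the levels that send the uniform law to $\mu_i$ and $\nu_i$. Both references and rollouts are pairs $(i,b)$, where $i$ is the mode and $b\in\mathbb Z_{n_0}$. Reference $(i,b)$ gives rollout $(i',b')$ the level $\varphi_i(b'-b)$ if $i'=i$, and the level $\psi_i(b'-b)$ otherwise. This reward has margin $1/L$.

Let $P$ and $\pi$ be uniform within modes, with mode masses $\alpha_i$ and $q_i$. Every reference in mode $i$ sees the reward law $p^{(i)}=q_i\mu_i+(1-q_i)\nu_i$. Put $\omega_i(x)=a_{x\mu_i+(1-x)\nu_i}(\mu_i-\nu_i)$. Averaging over references gives, for every $z$ in mode $i$,

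$$
\bar A_\pi(z)=\alpha_i\,\omega_i(q_i)+\sum_l\alpha_l\,a_{p^{(l)}}(\nu_l). \tag{8}
$$

The sum does not depend on $z$.

**Positivity.** Use two modes and $\alpha=(1,0)$. If $\omega_1(0)\le0$, then $q=(0,1)$ is an equilibrium with error $1$. If $\omega_1(x)=0$ for some $x\le1/2$, then $q=(x,1-x)$ is an equilibrium with error at least $1/2$. Faithfulness excludes both cases. By continuity, $\omega_1>0$ on $[0,1/2]$ for every pair $(\mu_1,\nu_1)$.

**Comparison.** Take two splits with $x,x'\in[h,1/2)$, and let $D,D'$ be their values in Eq. (5). Form one block of $n=\lceil1/(4x)\rceil$ modes, each with the first pair of laws and policy mass $x$. Form a second block of $n'=\lceil1/(4x')\rceil$ modes in the same way. Both $nx$ and $n'x'$ lie in $[1/4,1/2)$. Give the remaining mass, which lies in $(0,1/2]$, to one further mode with either pair of laws. Since $n,n'\le\lceil(K-2)/2\rceil$, there are at most $K$ modes.

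By positivity we may set $\alpha_i=\lambda/\omega_i(q_i)$, where $\lambda>0$ normalizes $\alpha$. By Eq. (8), $\pi$ is then an equilibrium. The first block has policy mass $nx\ge1/4$ and reference mass $nx\lambda/D$. Faithfulness gives $|\lambda/D-1|\le4\varepsilon$, and likewise $|\lambda/D'-1|\le4\varepsilon$. Hence $D'\le\Gamma D$ for any two such splits. Take $D_0$ to be the infimum of their values. ∎

### B.2 An objective must follow a logarithm

Now suppose the rule also has an objective $\Phi$. Then

$$
D(x,\mu,\nu)=x\,\frac{d}{dx}\Phi\big(x\mu+(1-x)\nu\big). \tag{9}
$$

Let $e_j$ be the point mass at level $j$. Define $\nu_L=e_L$ and $\nu_j=\frac14e_j+\frac34\nu_{j+1}$ for $0\le j<L$. Write $F_j(p)=p_0+\dots+p_{j-1}$. Let $Q$ be the set of laws satisfying

$$
h\le F_L\le\frac14,\qquad \frac{4h}{1+3h}\,F_{j+1}\le F_j\le\frac47\,F_{j+1}\quad(1\le j<L).
$$

These constraints are linear, so $Q$ is convex.

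**Lemma 7.** *For every $p\in Q$,*

$$
\log\frac1{4p_0}\le\frac{\Phi(\nu_0)-\Phi(p)}{D_0}\le\Gamma\log\frac1{4p_0}.
$$

*Proof.* The map $x\mapsto4x/(1+3x)$ is increasing. So there are unique $x_1,\dots,x_L\in[h,1/4]$ with

$$
F_L(p)=x_L,\qquad\frac{F_j(p)}{F_{j+1}(p)}=\frac{4x_j}{1+3x_j}\quad(1\le j<L). \tag{10}
$$

These numbers determine $p$. Put $x_0=0$ and $\bar x_j=(1+3x_{j-1})/4\in[1/4,7/16]$.

We move from $\nu_0$ to $p$ in $L$ steps. Before step $j$, the current law has the form $\bar x_j\mu_j+(1-\bar x_j)\nu_j$, where $\mu_j$ is a law on $\{0,\dots,j-1\}$. For $j=1$ this holds with $\mu_1=e_0$. Step $j$ lowers the coefficient $\bar x_j$ to $x_j$. For $j<L$, expanding $\nu_j=\frac14e_j+\frac34\nu_{j+1}$ shows that the result has the required form for step $j+1$.

After step $j<L$ we have $F_j/F_{j+1}=x_j/\bar x_{j+1}=4x_j/(1+3x_j)$. Each later step multiplies $F_j$ and $F_{j+1}$ by the same factor, and step $L$ sets $F_L=x_L$. The final law therefore satisfies Eq. (10), so it equals $p$.

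By Eq. (9), step $j$ lowers $\Phi$ by

$$
\int_{x_j}^{\bar x_j}D(x,\mu_j,\nu_j)\,\frac{dx}x.
$$

Since $h\le x_j\le\bar x_j<1/2$, Lemma 6 places this between $D_0\log(\bar x_j/x_j)$ and $\Gamma D_0\log(\bar x_j/x_j)$. The same step multiplies the mass of level $0$ by $x_j/\bar x_j$. That mass starts at $1/4$ and ends at $p_0$, so summing over $j$ proves the lemma. ∎

### B.3 Lower bound in Theorem 4

We use Markov's inequality [17]: if a polynomial $f$ of degree at most $M$ maps $[0,1]$ into an interval of length $B$, then $|f'|\le M^2B$ on $[0,1]$. Its use for degree lower bounds is standard [18].

Each $a_p(j)$ is a polynomial in $p$ of degree at most $M-1$, so $\Phi$ is a polynomial of degree at most $M$. Let $p^-$ and $p^+$ be the points of $Q$ with all $x_j=h$ and all $x_j=1/4$, respectively. Then $p^-$ minimizes $p_0$ on $Q$, and $4p_0^+=(4/7)^{L-1}$. Also,

$$
U:=\log\frac1{4p_0^-}=\log\frac{K-2}2+(L-1)\log\frac{2K-1}4,
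$$

so $L\log\frac{K-2}2\le U\le L\log K$. Define

$$
f(t)=\frac{\Phi(\nu_0)-\Phi\big((1-t)p^-+tp^+\big)}{D_0},\qquad t\in[0,1].
$$

The segment lies in $Q$, and its mass at level $0$ is at least $tp_0^+$. Lemma 7 gives

$$
0\le f\le\Gamma U,\qquad f(0)\ge U,\qquad f(t)\le\Gamma\Big(L\log\frac74+\log\frac1t\Big).
$$

Take $t=1/(M^2L\log K)\le1$. Markov's inequality gives $f(0)\le f(t)+tM^2\Gamma U\le f(t)+\Gamma$. Therefore

$$
\frac L\Gamma\log\frac{K-2}2\le L\log\frac74+\log(M^2L\log K)+1.
$$

Solving for $M$ gives the left side of Eq. (4). ∎

### B.4 Upper bound in Theorem 4

We approximate the large-group objective of [4] by a polynomial. Put $c=2K/\varepsilon$ and $b=c^{-L}$. Assign level $j$ the value $X=c^{-j}$, and let $H(p)=\sum_jp_jc^{-j}\in[b,1]$. Using the Chebyshev polynomial $T_M$, define a polynomial $G$ of degree $M-1$ by

$$
1-H\,G(H)=T_M\Big(\frac{1+b-2H}{1-b}\Big)\Big/T_M\Big(\frac{1+b}{1-b}\Big).
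$$

On $[b,1]$ the numerator has absolute value at most $1$. The denominator is at least $\frac12\big(\frac{1+\sqrt b}{1-\sqrt b}\big)^M\ge\frac12e^{2M\sqrt b}$. So $M=\lceil\frac12c^{L/2}\log(8/\varepsilon)\rceil$, which is at most the right side of Eq. (4), gives $|1-HG(H)|\le\zeta:=\varepsilon/4$ on $[b,1]$.

Set $A_i=X_i\hat G_i$. Here $\hat G_i$ is obtained from $G$ by replacing each power $H^n$ with the average product of $X$-values over all $n$-element subsets of the other $M-1$ rollouts. Then $a_p(j)=c^{-j}G(H(p))$. The rule has an objective, namely an antiderivative of $G$ evaluated at $H(p)$.

Write $H_y=H(p_y)$. At an equilibrium, every $z$ satisfies

$$
(1-\zeta)\,\mathbb E_Y\frac{X(Y,z)}{H_Y}\le\bar A_\pi(z)\le\mathbb E_Y\big[H_YG(H_Y)\big]\le1+\zeta. \tag{11}
$$

Fix a mode $i$, with reference mass $\alpha_i$ and policy mass $q_i$. Let $\sigma$ be $\pi$ conditioned on that mode, or any law on it if $q_i=0$. For $y$ in mode $i$, the margin gives $H_y\le(q_i+1/c)\,\mathbb E_{z\sim\sigma}X(y,z)$. Averaging Eq. (11) over $z\sim\sigma$ gives $(1-\zeta)\alpha_i\le(1+\zeta)(q_i+1/c)$. Hence $\alpha_i-q_i\le2\zeta\alpha_i+1/c$. Summing the positive parts gives $\operatorname{err}(\pi)\le2\zeta+K/c=\varepsilon$. ∎

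## Appendix C: Proof of Proposition 5

We follow the usual approach of making a monotone field strongly monotone with a KL penalty [19], using a Lyapunov function suited to ordinary gradients.

**Monotonicity.** We claim that $\langle\pi-\pi',u_\pi-u_{\pi'}\rangle\le0$ for all policies $\pi,\pi'$. It suffices to treat one reference $y$. Write $X_z=e^{R(y,z)/\tau}$ and $\mathcal L_v(t)=\sum_zv(z)e^{-tX_z}$. The identity $1/S=\int_0^\infty e^{-tS}dt$ gives

$$
\langle v,u_\pi\rangle=-M\int_0^\infty\mathcal L_v'\,\mathcal L_\pi^{M-1}\,dt.
$$

If $\sum_zv(z)=0$, then $\mathcal L_v$ vanishes at $0$ and at $\infty$. Differentiating with respect to $\pi$ in the direction $v$ and integrating by parts gives

$$
-M(M-1)\int_0^\infty\mathcal L_v'\mathcal L_v\mathcal L_\pi^{M-2}\,dt=\binom M2\int_0^\infty\mathcal L_v^2\,\big(\mathcal L_\pi^{M-2}\big)'\,dt\le0.
$$

Integrating along the segment from $\pi'$ to $\pi$ proves the claim.

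**The limit policy.** By Brouwer's theorem, some policy satisfies $\pi^\beta\propto\pi_{\rm ref}\exp(u_{\pi^\beta}/\beta)$. It has full support. Put $f_\pi=u_\pi-\beta\log(\pi/\pi_{\rm ref})$. Then $f_{\pi^\beta}$ is constant, and so

$$
u_{\pi^\beta}(z)-1=\beta\log\frac{\pi^\beta(z)}{\pi_{\rm ref}(z)}-\beta\,\mathrm{KL}(\pi^\beta\|\pi_{\rm ref})\le\beta\Lambda.
$$

For any $\pi$ with full support, monotonicity gives

$$
\langle\pi^\beta-\pi,f_\pi\rangle=\langle\pi^\beta-\pi,f_\pi-f_{\pi^\beta}\rangle\ge\beta\,\mathrm{KL}(\pi^\beta\|\pi). \tag{12}
$$

**Convergence.** The bracket in Eq. (6) is uniformly bounded, and its coordinates sum to zero. We may therefore assume that $\sum_z\theta_z=0$ throughout. The conditional mean of its coordinate $z$ is $\pi(z)\big(f_\pi(z)-\langle\pi,f_\pi\rangle\big)$, where $\pi=\pi_{\theta_t}$.

Let $V(\theta)=\sum_z\pi^\beta(z)e^{-\theta_z}$ and $S(\theta)=\sum_ze^{\theta_z}$. Since $e^{-\theta_z}\pi_\theta(z)=1/S(\theta)$, Taylor expansion and Eq. (12) give, for a constant $C_0$,

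$$
\mathbb E[V(\theta_{t+1})\mid\theta_t]\le(1+C_0\eta_t^2)\,V(\theta_t)-\frac{\beta\eta_t}{S(\theta_t)}\,\mathrm{KL}(\pi^\beta\|\pi_{\theta_t}).
$$

The Robbins–Siegmund theorem [20] states that if nonnegative adapted sequences satisfy $\mathbb E_tV_{t+1}\le(1+b_t)V_t-B_t$ with $\sum_tb_t<\infty$, then almost surely $V_t$ converges and $\sum_tB_t<\infty$.

Thus $V(\theta_t)$ is almost surely bounded. This bounds every coordinate of $\theta_t$ from below, and the zero sum then bounds it from above. So $S(\theta_t)$ is bounded, and $\sum_t\eta_t=\infty$ forces $\liminf_t\mathrm{KL}(\pi^\beta\|\pi_{\theta_t})=0$.

A subsequence of $\theta_t$ therefore tends to the centered logits $\theta^\beta$ of $\pi^\beta$, and hence $V(\theta_t)\to V(\theta^\beta)$. By the arithmetic–geometric mean inequality, $\theta^\beta$ is the unique minimizer of $V$ on the hyperplane $\sum_z\theta_z=0$. Every limit point of the bounded sequence $\theta_t$ thus equals $\theta^\beta$. ∎
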